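# FRAME: Fractional Momentum and the Exact Price of Refreshing a Preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preconditioned stochastic optimizers such as the PROMISE suite periodically discard their preconditioner and build a new one. The accelerated guarantee for PROMISE assumes that this eventually stops. We ask how much acceleration survives if it never does. Suppose every preconditioner is a $\zeta$-spectral approximation of one unknown matrix, in whose norm the objective has condition number $\kappa$, and is replaced after $u$ gradient evaluations. We prove that the optimal number of gradient evaluations is
$$\Theta_\zeta\!\left(\sqrt\kappa\,\Big(1+\frac{\sqrt\kappa}{u}\Big)^{\frac{\varphi}{\pi-\varphi}}\log\frac1\epsilon\right),\qquad \varphi=\arcsin\zeta .$$
The approximation error, which costs a constant factor when the preconditioner is fixed, therefore moves into the exponent. For $\zeta=1/2$ and $u=1$, the answer is $\kappa^{3/5}\log(1/\epsilon)$. The upper bound is attained by FRAME (**Fra**ctional **M**om**e**ntum), a variant of Katyusha that also handles finite sums. The lower bound holds on quadratics, for all randomized methods with black-box access to the current preconditioner. We also show that SketchyKatyusha can diverge under repeated refreshing, however small $\zeta$ is.

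## 1 Introduction

Preconditioning and momentum are the two standard remedies for ill-conditioning. The first reduces the condition number to some value $\kappa$, and the second reduces the iteration count from $\kappa$ to $\sqrt\kappa$. The PROMISE suite of Frangella, Rathore, Zhao, and Udell (2023) combines them in SketchyKatyusha, which rebuilds a sketched preconditioner at prescribed times.

The two remedies interact badly. Momentum accumulates information in one metric, and a refresh changes that metric. The convergence theorem for SketchyKatyusha charges a multiplicative constant for each refresh and assumes that there are finitely many. Its authors suggest that this assumption comes from their proof technique.

How fast can any method be when the refreshes go on forever? One might expect either $\sqrt\kappa$, because all the preconditioners are about equally good, or $\kappa$, because errors of constant size destroy momentum. With a refresh at every step, neither is correct. The optimal exponent of $\kappa$ is
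$$\frac{\pi}{2(\pi-\arcsin\zeta)},$$
which takes every value between $1/2$ and $1$ as $\zeta$ ranges over $(0,1)$.

### 1.1 FRAME

We consider the finite-sum problem
$$\underset{w\in\mathbb R^p}{\text{minimize}}\quad F(w)=\frac1n\sum_{i=1}^nF_i(w),\tag{FSM}$$
where each $F_i$ is convex and twice continuously differentiable, and $F$ is strongly convex.

The idea behind FRAME is a phase budget. Ordinary momentum integrates the gradients. An integrator shifts phase by $\pi/2$, which leaves no margin for error. A $\zeta$-accurate preconditioner can turn a vector through the angle $\varphi=\arcsin\zeta$. FRAME therefore uses a fractional integrator whose phase is at most $\pi/2-\varphi$. It applies half of this integrator before the preconditioner and half after.

**Contributions.**

1. We show that SketchyKatyusha can diverge without the finite-refresh assumption (Proposition 3).
2. We introduce FRAME, for which $J$ refreshes multiply the condition number by $O_\zeta(J^{2\varphi/\pi})$. It converges linearly under unending, adaptively chosen refreshes (Theorem 4 and Corollary 5).
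3. We prove a lower bound that matches the full-gradient complexity of FRAME for every $\zeta$ and every refresh period, up to a factor depending only on $\zeta$ (Theorem 6).
4. We deduce the optimal complexity of optimization with inexact preconditioner solves, and a lower bound for finite sums (Corollaries 7 and 8).

### 1.2 Roadmap

Section 2 describes the preconditioners and how they are accessed. Section 3 presents FRAME, and Section 4 discusses earlier work. Section 5 states the results and proves the upper bound. Appendix A contains the remaining proofs.

### 1.3 Notation

We write $\|x\|_A^2=x^TAx$, and $\preceq$ is the Loewner order. The minimizer of $F$ is $w_\star$, and
$$\Delta(w)=F(w)-F(w_\star),\qquad D_F(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle .$$
The gradient averaged over a uniformly random batch of size $b_g$ is $\widehat\nabla F$, and $m=n/b_g$ is the length of an epoch. For $\zeta\in(0,1)$, put
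$$\alpha=\frac2\pi\arcsin\zeta,\qquad \beta=\frac{1-\alpha}{2},\qquad \Lambda(\kappa,u)=\sqrt\kappa\,\Big(1+\frac{\sqrt\kappa}{u}\Big)^{\frac{\alpha}{2-\alpha}} .$$
Thus $\cos\pi\beta=\zeta$ and $\alpha/(2-\alpha)=\varphi/(\pi-\varphi)$.

For a sequence $(x_j)$, let $\hat x(\xi)=\sum_jx_j\xi^j$. The symbol $\int$ denotes the average over $|\xi|=1$. For $0\le r<1$ and $|\xi|=1$, we have
$$|1-r\xi|\ge1-r,\qquad |1-\xi|\le2\min\{1,|1-r\xi|\}.\tag{1}$$

## 2 Refreshed preconditioners

### 2.1 Quality of the preconditioners

Following Frangella et al. (2023), a positive definite matrix $P$ is a *$\zeta$-spectral approximation* of $M$ if
$$(1-\zeta)P\preceq M\preceq(1+\zeta)P .$$
We study sequences $P_1,P_2,\dots$ of $\zeta$-spectral approximations of one unknown matrix $M$.

Such an $M$ exists under the standing assumptions of PROMISE. There, $P_j$ is a $\zeta_0$-spectral approximation of the Hessian at some iterate. Quadratic regularity places that Hessian between $\gamma_\ell\nabla^2F(w_0)$ and $\gamma_u\nabla^2F(w_0)$. A multiple of $\nabla^2F(w_0)$ then serves as $M$, with
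$$\frac{1+\zeta}{1-\zeta}=\frac{\gamma_u}{\gamma_\ell}\cdot\frac{1+\zeta_0}{1-\zeta_0}.$$

The most interesting regime is the one in which the preconditioners resemble each other much more than they resemble the Hessian. For example, diagonal subsampled preconditioners for ridge regression concentrate around a fixed diagonal matrix, which may leave a large condition number.

### 2.2 Access to the preconditioners

A *black-box method with refresh period $u$* starts at $0$ and may use randomness, unlimited memory, and unlimited computation. It learns about the problem through two kinds of calls.

- A *gradient call* at $w$ returns $F(w)$ and $\nabla F(w)$.
- After $k$ gradient calls, a *preconditioner call* returns $P_j^{\,a}s$. The method chooses the vector $s$, the real power $a$, and any index $j$ with $(j-1)u\le k\le ju$.

Both the old and the new preconditioner are available at a refresh, so the method may transport its momentum from one metric to the other.

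The model excludes two things. A method that keeps one preconditioner forever has $u=\infty$. A method that can multiply by $M$, for instance when $M$ is a known shift of a constant Hessian, can improve its solves by iterative refinement. Theorem 6 shows that some additional access or structure is needed to retain the rate $\sqrt\kappa$.

## 3 Algorithm

Given a bound $J$ on the number of preconditioners used in a stage, let $r=1-1/J$ and define weights $c_i$ by
$$(1-r\xi)^{-\beta}=\sum_{i\ge0}c_i\xi^i,\qquad c_0=1,\quad c_i=r\,\frac{i-1+\beta}{i}\,c_{i-1}.\tag{2}$$
Within a stage, we number the preconditioners from $1$.

> **Algorithm 1 (FRAME, one stage).**
>
> **Require:** initial point $w_0$, batchsize $b_g$, stage length $T$, bound $J$, accuracy $\zeta$, smoothness constant $\mathcal L$.
>
> **Initialize:** $\theta=6m/T$, $\ \eta=1/(3(1+\zeta)\mathcal L\theta)$, $\ y_0=z_0=w_0$, $\ j=1$, $\ G_1=0$.
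>
> **For** $k=0,\dots,T-1$:
>
> 1. Set $x_k=\theta z_k+\frac12y_k+(\frac12-\theta)w_k$.
> 2. Sample a batch and set $g_k=\widehat\nabla F(x_k)-\widehat\nabla F(y_k)+\nabla F(y_k)$.
> 3. Set $z_{k+1}=z_k-\eta P_j^{-1}g_k$ and $w_{k+1}=x_k-\theta\eta P_j^{-1}g_k$. Add $g_k$ to $G_j$.
> 4. Set $y_{k+1}=w_k$ with probability $1/m$, and $y_{k+1}=y_k$ otherwise.
> 5. If $P_j$ is about to be replaced, compute
> $$s_j=\sum_{i=1}^jc_{j-i}G_i,\qquad v_j=P_j^{-1}s_j,\qquad d_j=\sum_{i=1}^jc_{j-i}v_i .$$
> Overwrite $z_{k+1}$ with $w_0-\frac{(1-\zeta)\eta}{4}d_j$. Increase $j$ by one and set $G_j=0$.
>
> **Return** $\bar w=\frac1T\sum_{k<T}w_k$.

**Explanation of algorithm.** Steps 1–4 are a preconditioned form of Loopless Katyusha (Kovalev et al., 2020). The new ingredient is step 5, which rebuilds the momentum variable from the gradient sums of all earlier periods. It costs one solve and $O(Jp)$ arithmetic operations, and it stores $2J$ vectors. It never applies an old preconditioner. When $b_g=n$, we have $g_k=\nabla F(x_k)$, so the method is deterministic and makes one gradient call per iteration.

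**Default hyperparameters.** If refreshes are at least $u$ iterations apart and $\kappa$ is as in Assumption 1 below, take
$$A=\frac{60\sqrt{m\kappa}}{1-\zeta},\qquad T=\Big\lceil\max\Big\{12m,\ A\Big(1+\frac Au\Big)^{\frac\alpha{2-\alpha}}\Big\}\Big\rceil,\qquad J=\Big\lceil\frac Tu\Big\rceil+1.\tag{3}$$
Each stage starts from the output of the previous one.

## 4 Related work

**Accelerated methods with a changing metric.** Variable-metric accelerated methods are usually analyzed by comparing consecutive metrics, which requires the changes to be summable (Bonettini et al., 2016). The analysis of SketchyKatyusha is of this type. Yu et al. (2026) combine variance-reduced acceleration with a particular Adam-style diagonal update. Acceleration is also known for independent, identically distributed sketches (Gower et al., 2018), whereas we allow arbitrary sequences.

Instability under switching is the classical phenomenon of parametric resonance. Everett and Paquette (2026) give an example in which alternating between two curvatures destabilizes a momentum iteration.

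**Flexible Krylov methods.** Golub and Overton (1988) analyze the Chebyshev iteration with inexact solves, where the tolerable error shrinks as $\kappa$ grows. Flexible conjugate gradient methods tolerate a fixed error, with worst-case bounds linear in $\kappa$ (Golub and Ye, 1999; Notay, 2000).

The closest earlier result is due to Knyazev and Lashuk (2007). They show that variable preconditioning can slow conjugate gradients to the rate of steepest descent. Their preconditioners need not resemble one another, which corresponds to our endpoint $\zeta\to1$. To our knowledge, for a fixed $\zeta\in(0,1)$, neither an $o(\kappa)$ upper bound nor a general lower bound beyond $\sqrt\kappa$ was known.

| Method | Gradient calls per halving of the error |
|---|---|
| Preconditioned gradient descent | $O_\zeta(\kappa)$ |
| Flexible conjugate gradients (quadratics) | $O_\zeta(\kappa)$ |
| SketchyKatyusha | may diverge (Proposition 3) |
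| FRAME | $O_\zeta(\kappa^{1/(2-\alpha)})$ (Corollary 5) |
| Any black-box method | $\Omega_\zeta(\kappa^{1/(2-\alpha)})$ (Theorem 6) |

*Table 1: Worst-case rates when the preconditioner may change at every step.*

**Origins of the techniques.** Fractional integrators are a classical way to secure a phase margin in feedback design (Bode, 1945). Lemma 1 is a discrete version, with a remainder term, of the inequality of Kato (1961) on the angle between fractional powers of an accretive operator and of its adjoint. The passage from regret to acceleration follows Allen-Zhu (2018) and Kovalev et al. (2020).

The lower bound combines the chain quadratic of Nesterov (2004) with the argument of Helson and Szegő (1960) on the angle between the past and future of a stationary sequence. Its extension to randomized methods is in the spirit of the block Krylov reduction of Chewi et al. (2023). The direct sum in Corollary 8 follows Lan and Zhou (2018). We prove the versions we need.

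## 5 Theory

### 5.1 Assumptions

**Assumption 1 (Conditioning).** There are $M\succ0$ and $0<\mu\le\mathcal L$ such that, for all $x,y$,
$$\mu M\preceq\nabla^2F(x)\preceq\mathcal LM,\qquad \mathbb E\|\widehat\nabla F(y)-\widehat\nabla F(x)\|_{M^{-1}}^2\le2\mathcal L\,D_F(y,x).$$
We write $\kappa=\mathcal L/\mu$.

The second condition is the preconditioned expected smoothness of Frangella et al. (2023). When $b_g=n$, it follows from the first by co-coercivity.

**Assumption 2 (Common reference matrix).** Every $P_j$ is a $\zeta$-spectral approximation of $M$.

The preconditioners and refresh times may depend on everything that has happened so far, including the current batch, but not on future random draws.

The change of variables $w\mapsto M^{1/2}w$ commutes with Algorithm 1. In its analysis we therefore take $M=I$, so that Assumption 2 reads
$$(1-\zeta)I\preceq P_j^{-1}\preceq(1+\zeta)I.\tag{4}$$

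### 5.2 Technical preliminaries

The first result says that the filtered direction stays correlated with the gradients, whatever errors the solves introduce.

**Lemma 1 (Fractional filter inequality).** *Let $G_1,\dots,G_J\in\mathbb R^p$ and $s_j=\sum_{i=1}^jc_{j-i}G_i$. Let $v_j$ be any vectors with $\|v_j-s_j\|\le\zeta\|s_j\|$. Put $d_j=\sum_{i=1}^jc_{j-i}v_i$ and $d_0=0$. Then*
$$\sum_{j=1}^J\langle G_j,d_{j-1}\rangle\ \ge\ \frac{1-\zeta}{4J^\alpha}\Big\|\sum_{j=1}^JG_j\Big\|^2-2\sum_{j=1}^J\|G_j\|^2 .$$

Let $B_k$ denote the inverse of the preconditioner used at iteration $k$.

**Proposition 2 (Regret under refreshing).** *Suppose Assumption 2 holds and a stage uses at most $J$ preconditioners. Then, on every sample path and for every $w$,*
$$\sum_{k<T}\Big(\langle g_k,z_k-w\rangle-\frac\eta2\|g_k\|_{B_k}^2\Big)\le\frac{4J^\alpha}{(1-\zeta)^2\eta}\|w_0-w\|_M^2 .$$

This is the usual mirror descent bound with an extra factor of order $J^\alpha$. Both results are proved in Section 5.6.

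### 5.3 SketchyKatyusha

Suppose $F$ is quadratic and every preconditioner is a $\frac{1-\sigma}{1+\sigma}$-spectral approximation of its Hessian. With $b_g=n$ and the parameters of its convergence theorem, SketchyKatyusha starts from $y_0=z_0=w_0$ and iterates
$$\begin{aligned}x_k&=\theta_1z_k+\tfrac12y_k+(\tfrac12-\theta_1)w_k,&\quad z_{k+1}&=\frac{z_k+\eta\sigma x_k-(\eta/L)B_k\nabla F(x_k)}{1+\eta\sigma},\\ w_{k+1}&=x_k+\theta_1(z_{k+1}-z_k),& y_{k+1}&=w_k,\end{aligned}\tag{5}$$
where $\theta_1=\sqrt\sigma/2$, $\eta=1/(3\theta_1)$, and $L=2/(1+\sigma)$.

**Proposition 3 (Divergence).** *For every $\zeta\in(0,1)$ there is a period $u$ such that the following holds for all sufficiently small $\sigma>0$. There are a quadratic on $\mathbb R^3$, a point $w_0$, and two $\zeta$-spectral approximations $P_\pm$ of $I$, both $\frac{1-\sigma}{1+\sigma}$-spectral approximations of the Hessian, such that alternating between $P_+$ and $P_-$ every $u$ iterations in (5) gives $\limsup_k\|w_k\|^{1/k}>1$.*

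The proof is in Appendix A.3. Hence the finite-refresh assumption cannot be removed from the convergence theorem for SketchyKatyusha. This is a worst-case statement, and it does not assert divergence for independently sampled sketches.

### 5.4 FRAME

**Theorem 4 (FRAME convergence).** *Suppose Assumptions 1 and 2 hold, a stage uses at most $J$ preconditioners, and*
$$T\ge\max\Big\{12m,\ \frac{34}{1-\zeta}\sqrt{m\kappa J^\alpha}\Big\}.$$
*Then $\mathbb E\,\Delta(\bar w)\le\frac12\Delta(w_0)$.*

The proof is in Section 5.6.

**Corollary 5 (Unending refreshes).** *Suppose Assumptions 1 and 2 hold, refreshes are at least $u$ iterations apart, and $\epsilon\le1/2$. With the parameters (3), FRAME reaches expected suboptimality $\epsilon\Delta(w_0)$ using, in expectation,*
$$O\Big(\Big(n+\frac{b_g\,\Lambda(m\kappa,u)}{(1-\zeta)^2}\Big)\log\frac1\epsilon\Big)$$
*component gradients. When $b_g=n$, it makes $O\big((1-\zeta)^{-2}\Lambda(\kappa,u)\log(1/\epsilon)\big)$ gradient calls.*

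*Proof.* A stage uses at most $J\le3\max\{1,T/u\}$ preconditioners. By (3), $T\ge A$ and $T\ge A(A/u)^{\alpha/(2-\alpha)}$. These inequalities give $T\ge A\max\{1,T/u\}^{\alpha/2}$. Since $34\sqrt3<60$, Theorem 4 applies. A stage costs at most $n+3b_gT$ component gradients in expectation, and $\lceil\log_2(1/\epsilon)\rceil$ stages suffice. ∎

With $b_g=1$ and one refresh per epoch, the cost is
$$O_\zeta\big((n+n(\kappa/n)^{1/(2-\alpha)})\log(1/\epsilon)\big).\tag{6}$$
Also, $\alpha\le\zeta$. For $\kappa\ge16$ and $b_g=n$, accuracy $\zeta\le1/\log\kappa$ therefore preserves the full rate $\sqrt\kappa$, even with a refresh at every step.

### 5.5 Optimality

**Theorem 6 (Lower bound).** *For every $\zeta\in(0,1)$ there is a constant $C_\zeta$ with the following property. Let $\kappa\ge16$, and let $u,T,Q$ be positive integers. There are a random quadratic $F$ and random matrices $M,P_1,P_2,\dots$ satisfying Assumptions 1 and 2 with $n=1$, for which $\Delta(0)>0$ is deterministic and*
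$$\mathbb E\,\Delta(w_{\rm out})\ge\frac14\exp\Big(-\frac{C_\zeta T}{\Lambda(\kappa,u)}\Big)\Delta(0).$$
*Here $w_{\rm out}$ is the output of any black-box method with refresh period $u$ that makes at most $T$ gradient calls and fewer than $Q$ calls in total.*

The proof is in Appendix A.1. The preconditioners are drawn before the method runs. The budget $Q$ affects only the dimension of the instance, so additional preconditioner calls do not help.

For $\epsilon\le1/16$, Corollary 5 and Theorem 6 show that the optimal number of gradient calls is
$$\Theta_\zeta\big(\Lambda(\kappa,u)\log(1/\epsilon)\big).$$
In particular, at a fixed accuracy $\zeta$, full acceleration is possible exactly when each preconditioner is kept for $\Omega(\sqrt\kappa)$ steps.

**Corollary 7 (Inexact solves).** *Suppose $\mu M\preceq\nabla^2F\preceq\mathcal LM$, and $M$ is accessible only through a possibly nonlinear solver that maps $s$ to some $v$ with $\|v-M^{-1}s\|_M\le\zeta\|s\|_{M^{-1}}$. For $\kappa\ge16$ and $\epsilon\le1/16$, the optimal number of gradients and solves needed to reduce $\Delta$ by the factor $\epsilon$ is $\Theta_\zeta(\kappa^{1/(2-\alpha)}\log(1/\epsilon))$.*

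**Corollary 8 (Finite sums).** *Let $\kappa\ge16n$ and $\epsilon\le1/16$. Consider a black-box method that queries component gradients and queries no component more than $\bar u$ times between refreshes. On some problem satisfying Assumptions 1 and 2 with $b_g=1$, it needs*
$$\Omega_\zeta\Big(\big(\kappa/(n\bar u^2)\big)^{1/(2-\alpha)}\log(1/\epsilon)\Big)$$
*refresh periods to reach expected suboptimality $\epsilon\Delta(0)$.*

Both corollaries are proved in Appendix A.2. With uniform sampling and one refresh per epoch, $\bar u$ is logarithmic with high probability, and the exponent in Corollary 8 is the one in (6).

### 5.6 Convergence proof of FRAME

#### 5.6.1 Proof of Lemma 1

Put $G_j=0$ for $j\notin\{1,\dots,J\}$. For all $j\in\mathbb Z$, define
$$s_j=\sum_{i\ge0}c_iG_{j-i},\qquad t_j=\sum_{i\ge0}c_iG_{j+1+i}.$$
Then $s_j=0$ for $j\le0$, and $t_j=0$ for $j\ge J$. Exchanging sums and using $\|v_j-s_j\|\le\zeta\|s_j\|$ gives
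$$\sum_{j=1}^J\langle G_j,d_{j-1}\rangle=\sum_{j=1}^{J-1}\langle t_j,v_j\rangle\ge\sum_{j\in\mathbb Z}\Big(\langle t_j,s_j\rangle-\frac\zeta2\|t_j\|^2-\frac\zeta2\|s_j\|^2\Big).$$
Let $a(\xi)=(1-r\xi)^{-\beta}$. On the unit circle, $\hat s=a\hat G$ and $\hat t=\overline{\xi a}\,\hat G$. By Parseval's identity, the right side equals
$$\int\big(\operatorname{Re}(\xi a^2)-\zeta|a|^2\big)\|\hat G\|^2.\tag{7}$$

We bound the multiplier pointwise. By (1) and $2\beta\le1$, we have $|1-\xi||a|^2\le2$. Hence $\operatorname{Re}(\xi a^2)\ge\operatorname{Re}(a^2)-2$. Next, we claim that
$$\cos2\beta\vartheta-\zeta\ge(1-\zeta)\cos\vartheta\qquad(|\vartheta|\le\pi/2).\tag{8}$$
The difference of the two sides is even and vanishes at $0$ and $\pi/2$. Its derivative is
$$\sin\vartheta\,\Big(1-\zeta-2\beta\,\frac{\sin2\beta\vartheta}{\sin\vartheta}\Big).$$
The ratio of sines increases on $(0,\pi/2]$, because $x\cot x$ decreases there. The difference therefore increases and then decreases, which proves (8).

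Write $\psi=(1-r\xi)^{-1}=|\psi|e^{i\vartheta}$. Then $|\vartheta|<\pi/2$ and $|\psi|\le J$, so (8) gives
$$\operatorname{Re}(a^2)-\zeta|a|^2=|\psi|^{2\beta}(\cos2\beta\vartheta-\zeta)\ge(1-\zeta)|\psi|^{-\alpha}\operatorname{Re}\psi\ge(1-\zeta)J^{-\alpha}\operatorname{Re}\psi .$$
Thus (7) is at least
$$(1-\zeta)J^{-\alpha}\int\operatorname{Re}\psi\,\|\hat G\|^2-2\sum_j\|G_j\|^2.$$

To bound the remaining integral, let $q_0=0$ and $q_j=rq_{j-1}+G_j$. The integral equals $\sum_{j=1}^J\langle G_j,q_j\rangle$. Since $2\langle G_j,q_j\rangle\ge\|q_j\|^2-r^2\|q_{j-1}\|^2$ and $1-r^2\ge1/J$,
$$2\sum_{j=1}^J\langle G_j,q_j\rangle\ge\|q_J\|^2+\frac1J\sum_{j<J}\|q_j\|^2\ge\frac12\Big\|q_J+\frac1J\sum_{j<J}q_j\Big\|^2=\frac12\Big\|\sum_jG_j\Big\|^2 .$$
This proves the lemma. ∎

#### 5.6.2 Proof of Proposition 2

Let $I_j$ be the set of iterations that use $P_j$, so that $G_j=\sum_{k\in I_j}g_k$. For $k\in I_j$,
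$$z_k-w_0=-\frac{(1-\zeta)\eta}4d_{j-1}-\eta P_j^{-1}\sum_{l\in I_j,\ l<k}g_l .$$
Expanding $\|G_j\|_{P_j^{-1}}^2$ gives
$$\sum_{k\in I_j}\Big(\langle g_k,z_k-w_0\rangle-\frac\eta2\|g_k\|_{B_k}^2\Big)=-\frac{(1-\zeta)\eta}4\langle G_j,d_{j-1}\rangle-\frac\eta2\|G_j\|_{P_j^{-1}}^2 .$$
By (4), $\|v_j-s_j\|\le\zeta\|s_j\|$ and $\|G_j\|^2_{P_j^{-1}}\ge(1-\zeta)\|G_j\|^2$. Set $G_j=0$ for unused periods, and $v_j=s_j$ wherever $v_j$ was not computed.

Sum over $j$ and apply Lemma 1. The terms $\|G_j\|^2$ cancel. With $S=\sum_kg_k$, the left side of the proposition is therefore at most
$$\langle S,w_0-w\rangle-\frac{(1-\zeta)^2\eta}{16J^\alpha}\|S\|^2\le\frac{4J^\alpha}{(1-\zeta)^2\eta}\|w_0-w\|^2 .\qquad∎$$

#### 5.6.3 Proof of Theorem 4

Let $\bar{\mathcal L}=(1+\zeta)\mathcal L$, $h=\theta\eta=1/(3\bar{\mathcal L})$, and $e_k=g_k-\nabla F(x_k)$. Smoothness, (4), and Young's inequality give
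$$\begin{aligned}F(w_{k+1})&\le F(x_k)-h\|g_k\|_{B_k}^2+h\,e_k^TB_kg_k+\frac{\bar{\mathcal L}h^2}2\|g_k\|_{B_k}^2\\&\le F(x_k)-\frac h2\|g_k\|_{B_k}^2+\frac{\|e_k\|_{B_k}^2}{4\bar{\mathcal L}}.\end{aligned}$$
Let $\mathbb E_k$ condition on the past before the $k$th batch is drawn. A variance is at most a second moment, so (4) and Assumption 1 give $\mathbb E_k\|e_k\|_{B_k}^2\le2\bar{\mathcal L}D_F(y_k,x_k)$. Hence
$$\mathbb E_k\Delta(w_{k+1})\le\Delta(x_k)+\tfrac12D_F(y_k,x_k)-\tfrac{\theta\eta}2\,\mathbb E_k\|g_k\|_{B_k}^2.\tag{9}$$

By step 1 of the algorithm,
$$\theta(x_k-w_\star)=\theta(z_k-w_\star)+\tfrac12(y_k-x_k)+(\tfrac12-\theta)(w_k-x_k).$$
Take the inner product with $\nabla F(x_k)$, and use convexity and $\theta\le1/2$. This yields
$$\Delta(x_k)+\tfrac12D_F(y_k,x_k)\le\tfrac12\Delta(y_k)+(\tfrac12-\theta)\Delta(w_k)+\theta\,\mathbb E_k\langle g_k,z_k-w_\star\rangle.\tag{10}$$

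Define $\Psi_k=\Delta(w_k)+\frac m2\Delta(y_k)$. Combining (9), (10), and step 4 gives
$$\mathbb E_k\Psi_{k+1}\le\Psi_k-\theta\Delta(w_k)+\theta\,\mathbb E_k\Big[\langle g_k,z_k-w_\star\rangle-\frac\eta2\|g_k\|_{B_k}^2\Big].$$
Sum over $k$ and apply Proposition 2. We have $\Psi_T\ge0$, $\Psi_0\le\frac32m\Delta(w_0)$, and $\|w_0-w_\star\|^2\le2\Delta(w_0)/\mu$. By Jensen's inequality,
$$\frac{\mathbb E\,\Delta(\bar w)}{\Delta(w_0)}\le\frac{3m}{2\theta T}+\frac{8J^\alpha}{(1-\zeta)^2\eta\mu T}=\frac14+\frac{144(1+\zeta)m\kappa J^\alpha}{(1-\zeta)^2T^2}\le\frac12 .\qquad∎$$

## 6 Conclusion

Refreshing a black-box preconditioner has an unavoidable cost for accelerated methods. That cost is polynomial in the number of refreshes, with an exponent set by the arcsine of the approximation error, and fractional momentum attains it.

Our bounds match for full gradients at every refresh period. For minibatch methods that refresh more than once per epoch, we do not prove a matching lower bound. The results are worst-case statements in exact arithmetic, and we have not evaluated FRAME numerically.

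## Appendix A. Proofs of the remaining results

### A.1 Proof of Theorem 6

We use a tridiagonal quadratic, for which each gradient call reveals one new coordinate. The reference matrix $M$ improves its conditioning by coupling distant coordinates. Each $P_j$ approximates $M$, but has no coupling across the coordinates being revealed while it is in use.

#### A.1.1 Notation

Fix $\tau\in(0,1/2]$ and a large integer $N$. Let $r=1-\tau$, $\delta=\tau/u$, and $d=Nu$. Let $U_k\subseteq\mathbb R^d$ be the span of the first $k$ coordinate vectors.

For $\gamma\in(0,1)$, put $\omega_\gamma(\xi)=|1-r\xi|^{-\gamma}$, and define the positive definite $N\times N$ matrix $W_\gamma$ by
$$x^TW_\gamma y=\int\overline{\hat x}\,\hat y\,\omega_\gamma .$$
Let $\omega=\omega_\alpha+\omega_{\alpha^2}$ and $V=W_\alpha+W_{\alpha^2}$. Since $2\alpha-\alpha^2<1$, inequality (1) shows that
$$C_1:=\sup_{0\le r<1}\int\frac{\omega^2}{\omega_{\alpha^2}}=\sup_{0\le r<1}\int\big(\omega_{2\alpha-\alpha^2}+2\omega_\alpha+\omega_{\alpha^2}\big)<\infty .$$
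In particular, $\int\omega\le C_1$. Put
$$\zeta'=\sin\frac{\pi\alpha^2}2<\zeta,\qquad K=1+\frac{C_1}\zeta\Big(1+\frac2{\zeta-\zeta'}\Big).$$
These constants depend only on $\zeta$.

#### A.1.2 Preliminary lemmas

**Lemma 9 (Past and future).** *If every index in the support of $x$ is smaller than every index in the support of $y$, then*
$$|x^TW_\gamma y|\le\sin(\pi\gamma/2)\,\|x\|_{W_\gamma}\|y\|_{W_\gamma}.$$

*Proof.* Let $c=\cos(\pi\gamma/2)$ and $h(\xi)=c(1-r\xi)^{-\gamma}$. The function $h$ is analytic on the closed disk, and $\overline{\hat x}\hat y$ contains only positive powers of $\xi$. Hence $\int\overline{\hat x}\hat yh=0$.

On the circle, $h=c\,\omega_\gamma e^{i\vartheta}$ with $|\vartheta|\le\pi\gamma/2$. Therefore
$$|\omega_\gamma-h|^2=\omega_\gamma^2(1-2c\cos\vartheta+c^2)\le(1-c^2)\omega_\gamma^2.$$
Apply Cauchy–Schwarz to $x^TW_\gamma y=\int\overline{\hat x}\hat y(\omega_\gamma-h)$. ∎

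For $1\le j\le N$, let $V_j=V_{<j}\oplus0\oplus V_{>j}$, where the outer blocks are the principal submatrices of $V$ on the indices below and above $j$. Divide $\{1,\dots,d\}$ into $N$ consecutive cells of length $u$. Let $E\in\mathbb R^{d\times N}$ have the cell indicators, scaled to unit norm, as its columns. Define
$$R=KI+EVE^T,\qquad R_j=KI+EV_jE^T,\qquad M=R^{-1},\qquad P_j=\frac{R_j^{-1}}{1-\zeta^2}.$$

**Lemma 10 (The preconditioners).** *Each $P_j$ is a $\zeta$-spectral approximation of $M$. Every power of $P_j$ preserves $U_k$ whenever $(j-1)u\le k\le ju$.*

*Proof.* Write $x\in\mathbb R^N$ as $a+te_j+b$, with $a$ supported below $j$ and $b$ above $j$. Then
$$x^T(V-V_j)x=2a^TVb+2t\,e_j^TV(a+b)+t^2V_{jj}.$$
Let $S_\gamma=\|a\|_{W_\gamma}^2+\|b\|_{W_\gamma}^2$. Lemma 9 gives $2|a^TVb|\le\zeta S_\alpha+\zeta'S_{\alpha^2}$.

By Cauchy–Schwarz, $|e_j^TVa|\le\sqrt{C_1}\|a\|_{W_{\alpha^2}}$, and likewise for $b$. Hence
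$$2|t\,e_j^TV(a+b)|\le(\zeta-\zeta')S_{\alpha^2}+\frac{2C_1t^2}{\zeta-\zeta'} .$$
Since $V_{jj}\le C_1$ and $x^TV_jx=S_\alpha+S_{\alpha^2}$, we obtain
$$|x^T(V-V_j)x|\le\zeta\,(x^TV_jx+K\|x\|^2).$$
Substituting $x=E^Ts$ gives $(1-\zeta)R_j\preceq R\preceq(1+\zeta)R_j$. Inverting gives the first claim.

The matrix $R_j$ consists of one block before cell $j$, the block $KI$ on cell $j$, and one block after it. This gives the second claim. ∎

For $w\in\mathbb R^d$, set $w_i=0$ for $i>d$. Let $\varrho=1-\delta$, and define
$$w^THw=\sum_{i=1}^d(w_i-\varrho w_{i+1})^2,\qquad F_0(w)=\tfrac12w^THw-w_1,\qquad \mathcal D(w)=\sum_{i\ge1}(w_i-w_{i+1})^2 .$$
Expanding gives $w^THw=\varrho\mathcal D(w)+\delta^2\|w\|^2+\varrho\delta w_1^2$. Thus $H\preceq4I$ and
$$\tfrac12\mathcal D(w)+\delta^2\|w\|^2\le w^THw\le\mathcal D(w)+w_1^2+\delta^2\|w\|^2.\tag{11}$$

**Lemma 11 (Conditioning).** *With $C_2=4K+(\sqrt8+\sqrt{2C_1})^2+2$,*
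$$\frac{\tau^{2-\alpha}}{6u^2}M\preceq H\preceq C_2M .$$

*Proof.* For the upper bound, define $\partial\in\mathbb R^{(N+1)\times N}$ by $(\partial x)_i=x_i-x_{i-1}$, with $x_0=x_{N+1}=0$. By (11), $E^THE\preceq\partial^T\partial+\tau^2I$. Therefore
$$\|H^{1/2}RH^{1/2}\|\le4K+\|\partial V\partial^T\|+\tau^2\|V\| .$$
By (1), $\tau^2\|V\|\le2$ and $|1-\xi|^2\omega\le8$. For $y\in\mathbb R^{N+1}$, the transform of $\partial^Ty$ is
$$(1-\bar\xi)\hat y+y_1-y_{N+1}\xi^{N+1}.$$
The triangle inequality in $L^2(\omega)$ gives $\|\partial^Ty\|_V\le(\sqrt8+\sqrt{2C_1})\|y\|$. This proves $H\preceq C_2M$.

For the lower bound, write $w=a+Eb$ with $b=E^Tw$. Cauchy–Schwarz applied to $\langle w,s\rangle=\langle a,s\rangle+\langle b,E^Ts\rangle$ gives
$$\|w\|_M^2\le\|a\|^2/K+\|b\|_{V^{-1}}^2 .$$
On each cell, $a$ is the deviation of $w$ from its mean, so $\|a\|^2\le u^2\mathcal D(w)$. Moreover, $\|b\|\le\|w\|$ and
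$$\mathcal D(b)\le\sum_{i\ge1}(w_i-w_{i+u})^2\le u^2\mathcal D(w).$$

Extend $b$ to $\mathbb Z$ by zeros beyond $N$ and by the reflection $b_{1-j}=b_j$. Let $\hat b$ be the transform of this extension. For $x\in\mathbb R^N$, Cauchy–Schwarz gives $\langle b,x\rangle^2\le\|x\|_V^2\int|\hat b|^2/\omega_\alpha$. Also,
$$1/\omega_\alpha\le\tau^{\alpha-2}|1-r\xi|^2\le\tau^{\alpha-2}(\tau^2+|1-\xi|^2).$$
It follows that $\|b\|_{V^{-1}}^2\le2\tau^{\alpha-2}(\tau^2\|w\|^2+u^2\mathcal D(w))$. Using $K\ge1$ and (11), we conclude that
$$\|w\|_M^2\le u^2\tau^{\alpha-2}\big(3\mathcal D(w)+2\delta^2\|w\|^2\big)\le6u^2\tau^{\alpha-2}\,w^THw .\qquad∎$$

**Lemma 12 (The chain).** *The gradient $\nabla F_0$ maps $U_k$ into $U_{k+1}$. If $d$ is large enough, every $w\in U_T$ satisfies*
$$F_0(w)-\min F_0\ge\tfrac12e^{-4\delta T}\,(F_0(0)-\min F_0).$$

*Proof.* The first claim holds because $H$ is tridiagonal. On $U_k$, use the coordinates $t_i=w_i-\varrho w_{i+1}$ for $i\le k$. Then $w_1=\sum_{i\le k}\varrho^{i-1}t_i$, so
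$$\min_{U_k}F_0=-\frac12\sum_{i=0}^{k-1}\varrho^{2i}.$$
The relative error on $U_T$ is therefore at least $(\varrho^{2T}-\varrho^{2d})/(1-\varrho^{2d})$, which exceeds $\frac12\varrho^{2T}$ for large $d$. Finally, $\varrho\ge e^{-2\delta}$ because $\delta\le1/2$. ∎

#### A.1.3 Proof of the theorem

**Parameters.** If $\kappa\ge24C_2u^2$, choose $\tau=(6C_2u^2/\kappa)^{1/(2-\alpha)}$, which is at most $1/2$. Lemmas 10 and 11 give Assumptions 1 and 2, and
$$\frac1\delta=u\Big(\frac{\kappa}{6C_2u^2}\Big)^{1/(2-\alpha)}=\Omega_\zeta(\Lambda(\kappa,u)).$$
Otherwise, take $M=P_j=I$ and use $F_0$ with $\delta=2/\sqrt\kappa\le1/2$. Then $\delta^2I\preceq H\preceq4I$. Since $\sqrt\kappa/u$ is bounded in terms of $\zeta$, we again have $1/\delta=\Omega_\zeta(\Lambda(\kappa,u))$.

In both cases, choose $d>T$ large enough for Lemma 12. The preconditioners with $j>N$ are never available, and we set them equal to $P_N$.

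**The random instance.** Let $d'=2dQ$. On $\mathbb R^{d\times d'}$, define
$$\widetilde F(X)=\tfrac12\operatorname{tr}(X^THX)-X_{11},$$
and let $M$ and $P_j$ act by left multiplication. Both assumptions are preserved. The minimizer is $X_\star=w_\star e_1^T$, where $w_\star$ minimizes $F_0$. The method receives $F(w)=\widetilde F(Ow)$ and the correspondingly conjugated preconditioners, where $O$ is a Haar-distributed orthogonal map.

**Revealing the rotation.** Condition on the method's internal randomness, and treat its output as a final query. Reveal $O$ only on the span $\mathcal S$ of the queries and vector answers so far. Given this information, $O$ is uniform among the orthogonal maps with the revealed restriction.

If a new query has a component orthogonal to $\mathcal S$, the image of that component is uniform on a sphere in $(O\mathcal S)^\perp$. We may generate it by projecting a fresh standard Gaussian matrix $\Xi_i$ onto $(O\mathcal S)^\perp$ and rescaling. The answer in the coordinates of $\widetilde F$, including the function value, is then determined, and we reveal the preimage of its vector part.

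Consequently, in the coordinates of $\widetilde F$, each query lies in the span of the earlier answers and of independent Gaussian matrices $\Xi_1,\dots,\Xi_Q$.

**The invariant subspaces.** Let $Y\subseteq\mathbb R^{d'}$ be the span of all rows of these Gaussian matrices, and put
$$\mathcal V_k=\{ae_1^T+Z:\ a\in U_k,\ \text{every row of }Z\text{ lies in }Y\}.$$
Each $\mathcal V_k$ contains all the $\Xi_i$. By Lemma 12, a gradient call maps $\mathcal V_k$ into $\mathcal V_{k+1}$. By Lemma 10, every preconditioner call allowed after $k$ gradient calls preserves $\mathcal V_k$. By induction, the output is some $X=ae_1^T+Z\in\mathcal V_T$.

Let $e$ be the projection of $e_1$ onto $Y^\perp$. Then $(X-X_\star)e=\|e\|^2(a-w_\star)$, so
$$\widetilde F(X)-\widetilde F(X_\star)=\tfrac12\|H^{1/2}(X-X_\star)\|_{\rm F}^2\ge\|e\|^2\,(F_0(a)-\min F_0).$$
The subspace $Y$ is uniformly random of dimension $dQ=d'/2$, so $\mathbb E\|e\|^2=1/2$. Lemma 12 now gives
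$$\mathbb E\,\Delta(w_{\rm out})\ge\tfrac14e^{-4\delta T}\Delta(0).\qquad∎$$

### A.2 Proofs of Corollaries 7 and 8

**Corollary 7.** Take $M=I$. Suppose the solver returns $v$ on input $s\ne0$, and let $e=v-s$. If $e\ne0$, choose a symmetric orthogonal matrix $\Omega$ that maps $s/\|s\|$ to $e/\|e\|$. Then $B=I+(\|e\|/\|s\|)\Omega$ satisfies $Bs=v$ and the bounds in (4). If $e=0$, take $B=I$.

Run FRAME with $b_g=n$ and $u=1$. Each iteration makes two solves. The solve in step 3 defines $B_k$ as above, and the proof of Proposition 2 uses the solve in step 5 only through $\|v_j-s_j\|\le\zeta\|s_j\|$. Corollary 5 therefore gives the upper bound.

Conversely, by (4), every map $s\mapsto P_j^{-1}s$ is an admissible solver. Theorem 6 with $u=1$ gives the lower bound. ∎

**Corollary 8.** Suppose the method runs for $J$ periods. Draw $n$ independent instances $F^{(i)}$ from Theorem 6, with condition number $\kappa/n$, period $\bar u$, $T=J\bar u$, and sufficiently large $Q$. On the product space, put $F_i(w)=nF^{(i)}(w^{(i)})$, and take direct sums of the reference matrices and of the preconditioners. Co-coercivity in each block gives Assumption 1 with $b_g=1$, with $\mu$ unchanged and $\mathcal L$ multiplied by $n$.

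Fix $i$. Simulate the other blocks internally, and pad each period to exactly $\bar u$ gradient calls on block $i$. This produces a black-box method for $F^{(i)}$ with refresh period $\bar u$. Summing Theorem 6 over $i$ shows that the expected relative error is at least
$$\tfrac14\exp\big(-C_\zeta J\bar u/\Lambda(\kappa/n,\bar u)\big).$$
The claim follows from $\Lambda(\kappa/n,\bar u)/\bar u\ge(\kappa/(n\bar u^2))^{1/(2-\alpha)}$. ∎

### A.3 Proof of Proposition 3

Let $\lambda_\pm=\sqrt{1\pm\zeta}$, $t=\pi/(\lambda_++\lambda_-)$, and $\varepsilon=t/u$. Take $F(w)=\frac12w^THw$, with
$$H=L\operatorname{diag}(1,\sigma,\tfrac92\varepsilon^2),\qquad P_\pm^{-1}=\operatorname{diag}(1,1,\lambda_\pm^2),\qquad w_0=e_3.$$
For large $u$ and then small $\sigma$, the extreme eigenvalues of $P_\pm^{-1}H$ are exactly $\sigma L$ and $L$. Both approximation claims follow.

Only the third coordinate moves. Describe it by
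$$a=w+y/2,\qquad b=\theta_1z/\varepsilon,\qquad c=w-y.$$
In these variables, the coefficients of (5) and the initial state are continuous at $\sigma=0$. There the initial state is $(3/2,0,0)$, and one iteration reads
$$b'=b-\varepsilon\lambda_\pm^2\big(a+\tfrac32\varepsilon b-\tfrac14c\big),\qquad a'=a+\varepsilon b',\qquad c'=-\tfrac12c+\varepsilon b' .$$

At $\varepsilon=0$, this map is $\operatorname{diag}(1,1,-\frac12)$. Since $-\frac12$ is separated from $1$, a change of basis $I+O(\varepsilon)$ brings it to the form
$$\left(I+\varepsilon\begin{pmatrix}0&1\\-\lambda_\pm^2&0\end{pmatrix}+O(\varepsilon^2)\right)\oplus\left(-\tfrac12+O(\varepsilon)\right).$$
As $u\to\infty$, its $u$th power converges to $\Phi_\pm\oplus0$, where
$$\Phi_\pm=\begin{pmatrix}\cos\lambda_\pm t&\lambda_\pm^{-1}\sin\lambda_\pm t\\-\lambda_\pm\sin\lambda_\pm t&\cos\lambda_\pm t\end{pmatrix}.$$

Put $\vartheta=\lambda_+t\in(\pi/2,\pi)$, so that $\lambda_-t=\pi-\vartheta$. The matrix $\Phi_-\Phi_+$ has determinant $1$ and trace
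$$-2\cos^2\vartheta-\Big(\frac{\lambda_+}{\lambda_-}+\frac{\lambda_-}{\lambda_+}\Big)\sin^2\vartheta<-2 .$$
It therefore has a simple eigenvalue below $-1$. Its lower-left entry is $(\lambda_+-\lambda_-)\sin\vartheta\cos\vartheta\ne0$, so $(1,0)^T$ is not an eigenvector. The initial state thus has a nonzero component along the unstable eigenvector.

Both properties persist under small perturbations. Fix a large $u$, and then take any sufficiently small $\sigma>0$. The state grows exponentially along multiples of $2u$. By (5), the state is a fixed linear function of three consecutive iterates $w_k$, so $\limsup_k\|w_k\|^{1/k}>1$. ∎
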